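# Perpetual motion in thermodynamic fine-tuning of diffusion and flow models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domingo-Enrich, Du and Albergo (2026) extend the NETS and CMCD losses and the Jarzynski equality to reward fine-tuning. In their formulas, the score of the pretrained model replaces the gradient of a known energy. A trained score network need not be a gradient, and we ask what these losses then determine. We prove three results. (i) Suppose that the Jacobian of the final-time network is asymmetric at a single point. Then any control can be modified, without changing the NETS residual anywhere, so that it reports any free energy and generates any density to any accuracy in total variation. (ii) Stability is restored if the model is a gradient, or if the control is a gradient and the score error is small relative to a Poincaré constant. (iii) Selecting the solution of least energy does not restore it. For a bimodal model with exact marginals and exponentially small score error, this solution has zero loss, constant importance weights and the correct free energy, yet it fails to reweight the modes.

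## 1 Introduction

Reward fine-tuning asks for a sampler of the law proportional to $p^{\mathrm{base}}e^{r}$, given a diffusion or flow model for $p^{\mathrm{base}}$. Stochastic optimal control (SOC) methods such as Adjoint Matching (Domingo-Enrich et al., 2025) use the pretrained model only as a drift. Domingo-Enrich, Du and Albergo (2026), cited below as DDA, propose a thermodynamic alternative based on CMCD (Vargas et al., 2024) and NETS (Albergo and Vanden-Eijnden, 2025). Here the pretrained model has a second role: it is the force against which work is measured. In the original methods this force is the gradient of a given energy. In DDA it is an exact score, and in an implementation it is a network.

Related work functionals are used at inference time. They give the weights of Feynman–Kac correctors (Skreta et al., 2025), and DriftLite (Ren et al., 2025) chooses a drift that minimizes their variance. It is known that an imperfect score biases such weights. He et al. (2025) point this out and identify a choice for which the bias cancels, recovering the weights of Wu et al. (2023). Wen et al. (2026) also study error correction for imperfect models.

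A separate literature concerns non-conservative scores. Unconstrained networks are generically not gradients (Saremi, 2019). For plain generation this can be harmless, since a solenoidal error does not change the marginals (Horvat and Pfister, 2024). Khelifa et al. (2026) bound the generation error by the gradient part of the score error alone, and estimate that the solenoidal part dominates in their trained image models.

We show that the same errors remove all identifiability from the thermodynamic losses. To our knowledge, the solution set of these losses under a non-conservative score has not been described before. Our contributions are the following: *(i)* we prove that one point of nonzero curl makes every free energy and a dense set of generated laws compatible with the same NETS residual, by way of a controllability theorem for the kernel of a Stein operator; *(ii)* we prove stability bounds for gradient models and gradient controls; *(iii)* we compute the energy-regularized solutions in a bimodal example and show that they are spurious. The propositions of DDA assume an exact score, so our results do not contradict them.

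## 2 Background

### 2.1 Exponential tilting with a learned score

**The base model.** Let $d\ge2$, and let $\kappa_t,\eta_t,\sigma(t)$ be smooth on $[0,1]$, with $\sigma>0$. Schedules that are singular at an endpoint are understood to be truncated. The pretrained network $s_t$ defines

$$dX_t=b_t(X_t)\,dt+\sigma(t)\,dB_t,\qquad b_t(x)=\kappa_tx+\big(\tfrac{\sigma(t)^2}{2}+\eta_t\big)s_t(x),\qquad X_0\sim q_0,$$

where $q_0$ is a smooth, positive, sub-Gaussian density. We write $q_t$ for the marginals and $\mathfrak e_t=s_t-\nabla\log q_t$ for the score error. Given rewards $(r_t)_{t\in[0,1]}$, the targets are

$$\pi_t=q_te^{r_t}/Z_t,\qquad Z_t=\textstyle\int q_te^{r_t}.$$

The true free energy difference is $\log(Z_1/Z_0)$.

We assume throughout that $s$ and $r$ are smooth on $[0,1]\times\mathbb R^d$, that all their derivatives have polynomial growth, and that for some $C,c_0>0$,

$$|s_t|+|\partial_tr_t|\le C(1+|x|),\qquad \langle x,s_t(x)\rangle\le C-c_0|x|^2,\qquad |\nabla r_t|+|\Delta r_t|\le C. \tag{1}$$

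The conditions on $s$ in (1) hold, for example, for a bounded denoiser stopped at a positive noise level. A vector field is *conservative* if it is a gradient, or equivalently if its Jacobian is symmetric everywhere.

**The thermodynamic losses.** A *control* is a smooth field $v_t(x)$ with linear growth in $x$, uniformly in $t$. Put $S_t=s_t+\nabla r_t$. The controlled process is

$$dX^v_t=\Big(\kappa_tX^v_t+\big(\tfrac{\sigma(t)^2}{2}+\eta_t\big)S_t(X^v_t)+v_t(X^v_t)\Big)dt+\sigma(t)\,dB_t,\qquad X_0^v\sim\pi_0, \tag{2}$$

and its marginals are denoted by $\rho^v_t$. Define

$$\delta_tv=\nabla\cdot v+\langle S_t,v\rangle,\qquad g_t=\partial_tr_t+\langle\kappa_tx+2\eta_ts_t,\nabla r_t\rangle+\eta_t|\nabla r_t|^2+\eta_t\Delta r_t .$$

The work, and the residual associated with a smooth free energy estimate $F_t$, are

$$W^v=\int_0^1(g_t+\delta_tv_t)(X_t^v)\,dt,\qquad \mathcal R^{v,F}_t=g_t+\delta_tv_t-\dot F_t .$$

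With $s$ in place of the exact score, the losses in Sec. 4 of DDA are (see App. A)

$$\mathcal L_{\mathrm{NETS}}=\mathbb E\int_0^1\mathcal R_t^{v,F}(Y_t)^2dt,\qquad \mathcal L_{\mathrm{Var\text{-}CMCD}}=\mathrm{Var}\,W^v,\qquad \mathcal L_{\mathrm{KL\text{-}CMCD}}=\mathrm{const}-\mathbb EW^v. \tag{3}$$

Here $Y$ is an arbitrary process. The importance weights are $e^{W^v}$, and the Jarzynski estimate of the free energy difference is $\log\mathbb Ee^{W^v}$.

### 2.2 A planar example

Let $d=2$, $\kappa=\eta=1$, $\sigma^2=2$, $q_0=\mathcal N(0,\mathrm I)$ and $r_t=0$. Let $J$ be the rotation by $\pi/2$, and take $s(x)=-x+\vartheta Jx$ with $\vartheta\neq0$. Then $q_t=\mathcal N(0,\mathrm I)$ for all $t$, and fine-tuning should change nothing.

The control $v(x)=k(Jx+\vartheta x)$ is orthogonal to $s$ and has constant divergence $2k\vartheta$. It therefore has zero NETS loss with $\dot F=2k\vartheta$. Its marginals are $\mathcal N(0,\varsigma_t\mathrm I)$, where

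$$\dot\varsigma_t=2-2(1-k\vartheta)\varsigma_t,\qquad\varsigma_0=1 .$$

As $k$ ranges over $\mathbb R$, the generated variance takes every positive value. The control circulates in the curl of the network, and the work that it collects pays for a compression or an expansion.

## 3 Non-conservative models and their zero-loss controls

### 3.1 The residual determines neither the samples nor the free energy

The mechanism of Sec. 2.2 needs no special structure. The curl may be arbitrarily small and confined to an arbitrarily small ball.

**Theorem 3.1 (Arbitrary laws and free energies at a fixed residual).** *Suppose that $s_1$ is not conservative. Let $v^0$ be a control and let $F^0$ be smooth. For every probability density $\nu$, every $A\in\mathbb R$ and every $\varepsilon\in(0,1)$, there are a control $v$ and a smooth $F$, equal to $v^0$ and $F^0$ for $t\le1-\varepsilon$, such that*

$$\mathcal R^{v,F}=\mathcal R^{v^0,F^0}\ \text{ on }[0,1]\times\mathbb R^d,\qquad F_1-F_0=A,\qquad \mathrm{TV}(\rho_1^v,\nu)<\varepsilon .$$

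The proof is in App. B.2. Since the residuals agree pointwise, a different norm or a better fixed choice of $Y$ cannot distinguish the two pairs.

**Corollary 3.2 (Global minimizers).** *Suppose that $s_t$ is non-conservative for every $t\in[0,1]$. For all $\nu,A,\varepsilon$ as above, there is a pair $(v,F)$ with $\mathrm{TV}(\rho_1^v,\nu)<\varepsilon$ such that:*

1. *$\mathcal L_{\mathrm{NETS}}=0$ for every process $Y$, and $\mathcal L_{\mathrm{Var\text{-}CMCD}}=0$.*
2. *$W^v=A$ on every path, so the Jarzynski estimator returns $A$ with zero variance.*
3. *$\mathcal L_{\mathrm{KL\text{-}CMCD}}=\mathrm{const}-A$. In particular, this loss is unbounded below.*

These controls also make the instantaneous variance objective of Ren et al. (2025) vanish. They need not lie in the low-dimensional families used by the training-free algorithms of that paper.

### 3.2 Adiabatic accessibility

Fix a smooth field $S$, and write $\delta c=\nabla\cdot c+\langle S,c\rangle$. Call a smooth, compactly supported field $c$ *adiabatic* if $\delta c=0$. Let $e^c$ denote its time-one flow, and let $\mathcal G(S)$ be the group of finite compositions of such flows.

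If $S=\nabla\log\pi$, then $\delta c=\pi^{-1}\nabla\cdot(\pi c)$. In that case $\mathcal G(S)$ preserves $\pi$, and hence preserves $\mathrm{KL}(\cdot\|\pi)$. In every other case the group is as flexible as possible.

**Theorem 3.3 (Accessibility).** *Let $S$ be a smooth non-conservative field on $\mathbb R^d$, with $d\ge2$.*

1. *For every smooth, compactly supported field $z$, the map $e^z$ is a uniform limit of elements of $\mathcal G(S)$.*
2. *For all probability densities $\mu$ and $\nu$, there are $\Phi_n\in\mathcal G(S)$ with $(\Phi_n)_\#\mu\to\nu$ weakly.*

This is an analog, for densities, of the link found by Carathéodory (1909) between adiabatic inaccessibility and the existence of entropy. The proof in App. B.1 uses Lie brackets, in the manner of Chow (1939). The controllability theorem of Agrachev and Caponigro (2009) for diffeomorphism groups allows multiplication of the available fields by arbitrary functions. That operation destroys adiabaticity, so their theorem does not apply. We instead produce the missing directions exactly, from brackets of oscillating adiabatic fields.

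## 4 Stabilization and its limits

### 4.1 Gradient models and gradient controls

The next proposition locates the instability and gives two ways to remove it. Its proof is in App. C.1. Put

$$w_t=v_t+\big(\eta_t-\tfrac{\sigma(t)^2}{2}\big)\nabla r_t .$$

**Proposition 4.1 (Stability bounds).** *Let $v$ be a control and let $F$ be smooth.*

*(i) For any model, if $Y_t\sim\pi_t$, then*

$$\mathrm{TV}(\rho^v_1,\pi_1)\le\tfrac12\sqrt{\mathcal L_{\mathrm{NETS}}}+\int_0^1\mathbb E_{\pi_t}|\langle w_t,\mathfrak e_t\rangle|\,dt .$$

*(ii) Suppose that $s_t=\nabla\log\tilde p_t$ for probability densities $\tilde p_t$. Let $Y_t\sim\tilde\pi_t\propto\tilde p_te^{r_t}$, and let $\mathfrak d_t=\tilde p_t^{-1}\big[\partial_t\tilde p_t+\nabla\cdot((\kappa_tx+\eta_ts_t)\tilde p_t)\big]$ be the Fokker–Planck defect of the model. Then*

$$\mathrm{TV}(\rho^v_1,\tilde\pi_1)\le\tfrac12\sqrt{\mathcal L_{\mathrm{NETS}}}+\mathrm{TV}(\pi_0,\tilde\pi_0)+\int_0^1\mathbb E_{\tilde\pi_t}|\mathfrak d_t|\,dt .$$

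*(iii) Suppose that every $v_t$ is a gradient, that every $\pi_t$ satisfies a Poincaré inequality with constant $C_P$, and that $|\mathfrak e_t|\le\vartheta\le1/(2\sqrt{C_P})$. If $Y_t\sim\pi_t$, then*

$$\mathrm{TV}(\rho^v_1,\pi_1)\le\tfrac32\sqrt{\mathcal L_{\mathrm{NETS}}}+\vartheta\int_0^1\Big(2\sqrt{C_P}\,\|g_t\|_{L^2(\pi_t)}+\big|\eta_t-\tfrac{\sigma(t)^2}2\big|\,\|\nabla r_t\|_\infty\Big)dt .$$

In (ii) and (iii), the model error enters through terms that do not depend on the control. In (i) it is multiplied by $w$. If $w=0$, the only drift added to the base model is $\sigma^2\nabla r_t$, which has the form of an SOC control, and the error term disappears. This is the cancellation noted by He et al. (2025).

### 4.2 Energy regularization selects a spurious solution

Part (i) suggests keeping the control small. With $Y_t\sim\pi_t$ and $\ell>0$, consider

$$\min_{v,F}\ \mathcal L_{\mathrm{NETS}}(v,F)+\ell\int_0^1\mathbb E_{\pi_t}|v_t|^2dt. \tag{4}$$

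For $\ell=0$, we interpret (4) as minimizing the energy $\int_0^1\mathbb E_{\pi_t}|v_t|^2dt$ among zeros of the loss. In this problem we allow $v$ and $\dot F$ to be merely measurable in time.

**A bimodal model.** Write $x=(\xi,y)\in\mathbb R\times\mathbb R^2$. Take the DDPM schedule $\kappa_t=\eta_t=\dot\alpha_t/\alpha_t>0$, with $\alpha_0>0$ and $\alpha_1=1$, and the memoryless noise $\sigma^2=2\eta$. For $M\ge1$ and $\vartheta\in(0,1]$, let

$$\bar p_t=\tfrac12\mathcal N(-\alpha_tM,1)+\tfrac12\mathcal N(\alpha_tM,1),\qquad p_t=\bar p_t\otimes\mathcal N(0,\mathrm I_2),\qquad s_t=\nabla\log p_t+(0,\vartheta Jy).$$

Start from $q_0=p_0$. The error $\mathfrak e=(0,\vartheta Jy)$ satisfies $\nabla\cdot(p_t\mathfrak e)=0$, so $q_t=p_t$ exactly.

Let $r_t=\lambda_tr(\xi)$, where $r$ and $\lambda$ are smooth, $r(\xi)=\pm1$ for $\pm\xi\ge1$, and $\lambda_t=0$ for $t\le1/2$. As $M\to\infty$, the target weight $\pi_1(\xi>0)$ tends to $1/(1+e^{-2\lambda_1})$, which can be any number in $(0,1)$.

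**Theorem 4.2 (The regularized solution leaves the mode weights unchanged).** *There are $C,c_1>0$, depending only on $r$, $\lambda$ and $\alpha|_{[1/2,1]}$, such that the following hold for every $\ell\ge0$.*

1. *Problem (4) has a minimizer $(v,\dot F)$, unique up to null sets. It satisfies $\mathcal L_{\mathrm{NETS}}\le C\ell^2/\vartheta^4$ and $F_1-F_0=\log(Z_1/Z_0)$.*
2. *The law of the first coordinate of $X_1^v$ is within $C\vartheta^{-2}e^{-c_1M^2}$ of the untilted law $\bar p_1$ in total variation.*
3. *Exactly one gradient control has zero NETS loss, and it generates $\pi_1$.*

The proof is in App. C.2. Take $\ell=0$ and $\vartheta=e^{-c_1M^2/4}$. The base model is then a perfect generator with an exponentially small score error. The least-energy control has zero loss, constant weights and the exact free energy. It nevertheless gives each mode probability $1/2+o(1)$.

Moving mass between separated modes along a prescribed path is known to be difficult (Máté and Fleuret, 2023). The curl offers a cheaper way to cancel the residual. In the proof, this appears as a screening term $|\mathfrak e|^2$ in the Poisson equation for the control.

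| Model | Control | What a zero of the NETS loss generates |
|---|---|---|
| Exact score | Any | The target |
| Gradient | Any | Its tilted terminal density, up to model defects (Prop. 4.1) |
| Small bounded error | Gradient | The target, up to $O(\vartheta)$ under a Poincaré inequality (Prop. 4.1) |
| Non-conservative | Any | A dense set of densities (Cor. 3.2) |
| Bimodal example | Least energy | Almost the untilted mode weights (Thm. 4.2) |

*Table 1: Consequences of zero loss for each class of models and controls.*

## 5 Conclusion

The thermodynamic losses for exponential tilting depend on a structural property of the pretrained score that accuracy alone does not provide. With a non-conservative network and unrestricted controls, they identify neither the generated law nor the free energy. Constant weights and a correct free energy estimate are then not evidence of correct sampling. Our bounds support parametrizing the model or the control as a gradient.

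**Limitations and future work.** We study population losses in continuous time and report no experiments. The controls in Thm. 3.1 can be very large, and we do not show that training finds them. Thm. 4.2 treats the smallest controls, but only for one family of models. The bound for gradient controls involves a Poincaré constant, and we do not know when this dependence can be removed.

## A Auxiliary results

**The CMCD losses in terms of the work.** Up to an additive constant, DDA define the two CMCD losses as the mean and the variance of

$$\begin{aligned}
&r_0(X^v_0)-r_1(X^v_1)+\int_0^1\Big(-\langle v,s\rangle+\big(\tfrac{\sigma^2}2-\eta\big)\langle\nabla r,s\rangle+\tfrac{\sigma^2}2|\nabla r|^2\Big)dt\\
&\qquad+\int_0^1\sigma^{-1}\langle v+\eta\nabla r,\overrightarrow{dB}-\overleftarrow{dB}\rangle+\int_0^1\sigma\langle\nabla r,\circ\,dB\rangle .
\end{aligned}$$

The second integral equals $-\int_0^1\nabla\cdot(v+\eta\nabla r)\,dt$. Expanding $r_1(X_1^v)-r_0(X_0^v)$ by the Stratonovich chain rule and (2) shows that the whole expression equals $-W^v$. This calculation does not require $s$ to be a score, which justifies (3).

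**Solving $\delta z=f$.** Write $D_i=\partial_i+S_{t,i}$, so that $\delta_tz=\sum_iD_iz_i$. The commutator $[D_1,D_2]$ is multiplication by

$$\omega_t=\partial_1S_{t,2}-\partial_2S_{t,1}=\partial_1s_{t,2}-\partial_2s_{t,1}.$$

If $s_{t_0}$ is non-conservative, then after relabeling coordinates there are a compact interval $I$, which is a neighborhood of $t_0$ in $[0,1]$, and an open ball $U$, such that

$$\omega_t(x)\neq0\quad\text{on }I\times U. \tag{5}$$

**Lemma A.1 (Compactly supported solutions).** *Assume (5), and let $O$ be a connected open set that meets $U$. For every smooth $f$ with compact support in $I\times O$, there is a smooth field $z$ with compact support in $I\times O$ such that $\delta_tz_t=f_t$. No growth condition on $S$ is needed, and $I$ may be a single point.*

*Proof.* Shrink $U$ so that $U\subset O$, and omit $t$ from the notation. If $f$ is supported in $U$, take

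$$z=\big(D_2(f/\omega),\,-D_1(f/\omega),\,0,\dots,0\big).$$

Then $\delta z=[D_1,D_2](f/\omega)=f$. This is an instance of the algebraic solvability of underdetermined systems (Gromov, 1986, Sec. 2.3.8).

Next we move supports. For $h\in\mathbb R^d$, define

$$f^\theta(x)=f(x-\theta h)\exp\Big(-\int_0^\theta\langle S(x-uh),h\rangle\,du\Big).$$

Differentiation gives $(\partial_\theta+h\cdot\nabla)f^\theta=-\langle S,h\rangle f^\theta$, that is, $\partial_\theta f^\theta=-\delta(hf^\theta)$. Hence

$$f-f^1=\delta\Big(h\int_0^1f^\theta\,d\theta\Big),\qquad \operatorname{supp}f^\theta=\operatorname{supp}f+\theta h. \tag{6}$$

Join a given $x\in O$ to the center of $U$ by a polygonal path in $O$. If $f$ is supported in a small enough ball around $x$, applying (6) along each segment reduces the problem to the first case, and all supports stay in $O$. A finite partition of unity handles a general $f$. Every formula is smooth in $t$. ∎

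**Lemma A.2 (Solutions of linear growth).** *Assume (1) and (5). Let $f$ be smooth on $I\times\mathbb R^d$, with derivatives of polynomial growth and $|f|\le C(1+|x|^2)$. Then $\delta_tz_t=f_t$ has a smooth solution with linear growth, uniformly on $I$.*

*Proof.* By (1), there is $R\ge1$ such that $\langle x,S(x)\rangle\le-\frac{c_0}2|x|^2$ for $|x|\ge R$. Let $H(x)=\int_0^1\langle S(ux),x\rangle du$, so that $\langle x,\nabla H\rangle=\langle x,S\rangle$. For $|x|>R$ and $u\ge1$,

$$H(ux)-H(x)=\int_1^u\langle S(u'x),x\rangle\,du'\le-\tfrac{c_0}{2}|x|^2(u-1).$$

Therefore

$$\psi(x)=\int_1^\infty f(ux)\,u^{d-1}e^{H(ux)-H(x)}\,du$$

is smooth on $I\times\{|x|>R\}$. It is also bounded, because

$$|\psi(x)|\le C|x|^2\int_1^\infty u^{d+1}e^{-c_0|x|^2(u-1)/2}du\le C'.$$

In polar coordinates $x=\varrho\theta$, we have $\varrho^de^H\psi=\int_\varrho^\infty f(u\theta)u^{d-1}e^{H(u\theta)}du$. It follows that

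$$\delta(-\psi x)=-\varrho^{1-d}e^{-H}\partial_\varrho\big(\varrho^de^H\psi\big)=f .$$

Let $\chi$ be smooth, equal to $0$ for $|x|\le R+1$ and to $1$ for $|x|\ge R+2$. Then $f-\delta(-\chi\psi x)$ has compact support, and Lemma A.1 supplies the correction. ∎

**Lemma A.3 (Total variation under a source term).** *Let $\mathsf L_t$ be the generator of (2). Let $\tilde m_t>0$ be smooth in $(t,x)$ and integrable in $x$, with*

$$\partial_t\tilde m_t=\mathsf L_t^*\tilde m_t+h_t\tilde m_t,\qquad \int_0^1\!\!\int(1+|h_t|)\,\tilde m_t\,dx\,dt<\infty .$$

*Put $m_t=\tilde m_t/\int\tilde m_t$. Then $\frac d{dt}\log\int\tilde m_t=\mathbb E_{m_t}h_t$ for almost every $t$, and*

$$\mathrm{TV}(\rho_1^v,m_1)\le\mathrm{TV}(\pi_0,m_0)+\frac12\int_0^1\mathbb E_{m_t}|h_t-\mathbb E_{m_t}h_t|\,dt .$$

*Proof.* This is the standard $L^1$ contraction argument. Let $\chi_n=\chi(\cdot/n)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to $1$ on the unit ball. The drift has linear growth, so $|\mathsf L_t\chi_n|\le C\mathbf 1_{|x|\ge n}$. Testing the equation against $\chi_n$ and letting $n\to\infty$ shows that $\int\tilde m_t$ is absolutely continuous and gives the first claim.

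By parabolic regularity, $\rho^v$ is smooth. The difference $u=m-\rho^v$ solves $\partial_tu=\mathsf L^*u+(h-\mathbb E_mh)m$. Kato's inequality gives

$$\partial_t|u|\le\mathsf L^*|u|+|h-\mathbb E_mh|\,m$$

in distributions. Test against $\chi_n$, integrate in time and let $n\to\infty$. ∎

## B Proofs for non-conservative models

### B.1 Proof of Thm. 3.3: accessibility

Choose coordinates and a ball $U$ on which $\omega=\partial_1S_2-\partial_2S_1$ does not vanish. Let $\overline{\mathcal G}$ be the set of compactly supported diffeomorphisms that are uniform limits of elements of $\mathcal G=\mathcal G(S)$. These maps are uniformly continuous, so $\overline{\mathcal G}$ is closed under composition. Define

$$\mathfrak g=\{z\in C_c^\infty(\mathbb R^d;\mathbb R^d):\ e^{\theta z}\in\overline{\mathcal G}\text{ for all }\theta\in\mathbb R\}.$$

For smooth, compactly supported fields, the classical product formulas

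$$\big(e^{z/n}e^{z'/n}\big)^n\to e^{z+z'},\qquad\big(e^{-z'/n}e^{-z/n}e^{z'/n}e^{z/n}\big)^{n^2}\to e^{[z,z']}$$

hold uniformly, where $[z,z']=(z\cdot\nabla)z'-(z'\cdot\nabla)z$. Indeed, the one-step errors are $O(n^{-2})$ and $O(n^{-3})$, and the limiting fields are Lipschitz. Thus $\mathfrak g$ is a Lie algebra containing all adiabatic fields. We show that it contains every compactly supported field.

**Step 1: fields supported in $U$.** A direct calculation gives

$$\delta[c,c']=c\cdot\nabla(\delta c')-c'\cdot\nabla(\delta c)-\sum_{i,j}(\partial_iS_j-\partial_jS_i)c_ic_j' .$$

If $c$ and $c'$ are adiabatic and only their first two components are nonzero, this becomes

$$\delta[c,c']=-\omega\,(c_1c_2'-c_2c_1'). \tag{7}$$

Consider the complex vector space

$$\mathcal I=\{f\in C_c^\infty(U;\mathbb C):\ \omega f\in\delta(\mathfrak g+i\mathfrak g)\}.$$

By (7) and bilinearity, $\mathcal I$ contains $c_1c_2'-c_2c_1'$ for all such complex-valued fields supported in $U$.

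Every $\phi\in C_c^\infty(U;\mathbb C)$ produces one of these fields:

$$c=(\phi-D_2\psi,\ D_1\psi,\ 0,\dots,0),\qquad\psi=D_1\phi/\omega .$$

Indeed, $\delta c=D_1\phi-[D_1,D_2]\psi=0$.

Given $a,a'\in C_c^\infty(U;\mathbb C)$ and $N\in\mathbb R$, apply this construction to $\phi=\omega a\,e^{iNx_1}$ and $\phi'=\omega a'e^{-iNx_1}$. We obtain

$$\begin{aligned}
c_1&=e^{iNx_1}(-iND_2a+\cdots),&c_2&=e^{iNx_1}(-N^2a+\cdots),\\
c_1'&=e^{-iNx_1}(iND_2a'+\cdots),&c_2'&=e^{-iNx_1}(-N^2a'+\cdots).
\end{aligned}$$

Each bracket is a polynomial in $N$, and the dots denote terms of lower degree. The exponentials cancel in $c_1c_2'-c_2c_1'$. This function is therefore a polynomial in $N$ of degree at most three, whose cubic coefficient is

$$i\,(a'D_2a+aD_2a')=i\,(\partial_2+2S_2)(aa').$$

The polynomial takes values in $\mathcal I$ for every real $N$, so by interpolation each coefficient lies in $\mathcal I$. Taking $a'=1$ on the support of $a$ gives $(\partial_2+2S_2)a\in\mathcal I$ for every $a$. Exchanging the two coordinates only changes the sign of $\omega$, and gives $(\partial_1+2S_1)a\in\mathcal I$. Hence

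$$2\omega a=[\partial_1+2S_1,\ \partial_2+2S_2]\,a\in\mathcal I .$$

Since $\omega$ does not vanish on $U$, we conclude that $\mathcal I=C_c^\infty(U;\mathbb C)$.

Now let $z$ be a real field compactly supported in $U$. Then $\delta z/\omega\in\mathcal I$. Taking real parts, there is $z'\in\mathfrak g$ with $\delta z'=\delta z$. The difference $z-z'$ is adiabatic, so $z\in\mathfrak g$.

**Step 2: $\mathcal G$ is transitive on points.** Fix $x^0\in\mathbb R^d$ and a basis vector $\mathbf e_j$. The field

$$z(x)=\mathbf e_j\exp\Big(-\int_{x^0_j}^{x_j}S_j(x_1,\dots,u,\dots,x_d)\,du\Big),$$

with $u$ in the $j$-th position, satisfies $\delta z=0$ and $z(x^0)=\mathbf e_j$. Let $\chi$ be a compactly supported cutoff equal to $1$ near $x^0$. Then $\delta(\chi z)$ has compact support in $O=\mathbb R^d\setminus\{x^0\}$, which is connected because $d\ge2$. Subtracting the solution given by Lemma A.1 yields an adiabatic field $c^j$ with $c^j(x^0)=\mathbf e_j$.

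The map $\theta\mapsto e^{\theta_1c^1}\cdots e^{\theta_dc^d}(x^0)$ has the identity as its derivative at $0$. All orbits of $\mathcal G$ are therefore open, and by connectedness there is only one.

**Step 3: arbitrary fields.** By Step 2, the open sets $\Psi^{-1}(U)$ with $\Psi\in\mathcal G$ cover $\mathbb R^d$. If $z$ is compactly supported in one of them, then $\Psi_*z\in\mathfrak g$ by Step 1, and

$$e^{\theta z}=\Psi^{-1}e^{\theta\Psi_*z}\,\Psi\in\overline{\mathcal G}.$$

Every compactly supported field is a finite sum of such fields. This proves the first assertion.

**Step 4: densities.** Uniform convergence of maps implies weak convergence of pushforwards. It therefore suffices to move $\mu$ close to $\nu$ by a finite composition of arbitrary compactly supported flows.

Cut $\mathbb R^d$ into $n$ open parallel slabs of $\mu$-mass $1/n$. In the $i$-th slab, choose a compact box $Q_i$ with center $x^i$ and mass at least $(1-1/n)/n$. Let $z$ be a compactly supported field equal to $x^i-x$ on each $Q_i$. As $T\to\infty$, the map $e^{Tz}$ contracts $Q_i$ to $x^i$.

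Choose distinct points $y^1,\dots,y^n$, different from all the $x^j$, whose empirical law tends to $\nu$ as $n\to\infty$. The complement of a finite set is connected, so we can move the points one at a time. This gives a finite composition $\Psi$ of compactly supported flows with $\Psi(x^i)=y^i$. Then $(\Psi e^{Tz})_\#\mu$ approaches $\nu$ weakly when we let $T\to\infty$ and then $n\to\infty$. ∎

### B.2 Proof of Thm. 3.1: arbitrary laws and free energies

Choose an interval $I=[t_0,1]$ with $1-\varepsilon<t_0<1$, and a ball $U$, satisfying (5).

**Step 1: the free energy.** Lemma A.2 gives a field $z_t$ of linear growth with $\delta_tz_t=1$ on $I$. Let $k$ be smooth and supported in the interior of $I$, with $\int k=A-(F^0_1-F^0_0)$. Set

$$v^1_t=v^0_t+k_tz_t,\qquad F_t=F^0_t+\int_0^tk_u\,du .$$

The residual is unchanged, and $F_1-F_0=A$.

**Step 2: reduction to weak convergence.** For $t_*$ in the interior of $I$, let $P$ be the transition kernel of $X^{v^1}$ from time $t_*$ to time $1$. Let $\gamma$ be the centered Gaussian law with covariance $(\int_{t_*}^1\sigma^2)\,\mathrm I$. The drift has linear growth and $\sigma$ is bounded below, so Girsanov's theorem and Pinsker's inequality give

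$$\mathrm{TV}\big(P(x,\cdot),\gamma(\cdot-x)\big)\le\beta(x):=\min\big\{1,\ C(1+|x|)\sqrt{1-t_*}\big\},$$

with $C$ independent of $t_*$. If $\mu_n\to\nu$ weakly, then $\mu_n*\gamma\to\nu*\gamma$ in total variation, by Scheffé's lemma. Therefore

$$\limsup_n\mathrm{TV}(\mu_nP,\nu)\le\mathbb E_\nu\beta+\mathrm{TV}(\nu*\gamma,\nu).$$

The right-hand side tends to $0$ as $t_*\to1$, because $\nu$ is a density. Fix $t_*$ so that it is less than $\varepsilon$. It remains to modify $v^1$ on $(t_0,t_*)$, without changing the residual, so that the laws at time $t_*$ approach $\nu$ weakly.

**Step 3: a fast adiabatic motion.** Let $\Phi=e^{c^m}\cdots e^{c^1}\in\mathcal G(S_{t_*})$. The function $\langle c^j,S_t-S_{t_*}\rangle/(t-t_*)$ extends smoothly to $I\times\mathbb R^d$ and has compact support. By Lemma A.1, it equals $\delta_tz^j_t$ for a smooth, compactly supported field $z^j$. Hence

$$c_t^j:=c^j-(t-t_*)z_t^j\qquad\text{satisfies}\qquad\delta_tc_t^j=0\quad\text{for all }t\in I .$$

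Choose smooth $\zeta_j\ge0$ with integral $1$ and support in $(\frac{j-1}m,\frac jm)$. For $0<\tau<t_*-t_0$, define

$$\hat v^\tau_t=v^1_t+\frac1\tau\sum_{j=1}^m\zeta_j\Big(\frac{t-t_*+\tau}{\tau}\Big)c_t^j .$$

This is a control. It equals $v^1$ outside $(t_*-\tau,t_*)$, and it has exactly the same residual.

The rescaled process $\Xi_\theta=X^{\hat v^\tau}_{t_*-\tau+\tau\theta}$, for $\theta\in[0,1]$, solves

$$d\Xi_\theta=\Big(\sum_j\zeta_j(\theta)c^j(\Xi_\theta)+O\big(\tau(1+|\Xi_\theta|)\big)\Big)d\theta+\sqrt\tau\,\sigma\,d\tilde B_\theta ,$$

where $\tilde B$ is a Brownian motion. Its second moments are bounded uniformly in $\tau$. The leading drift is globally Lipschitz and has time-one map $\Phi$. Grönwall's inequality gives

$$\mathbb E\big|X^{\hat v^\tau}_{t_*}-\Phi(X^{v^1}_{t_*-\tau})\big|^2=O(\tau).$$

Thus $\rho^{\hat v^\tau}_{t_*}\to\Phi_\#\rho^{v^1}_{t_*}$ weakly as $\tau\to0$. By Thm. 3.3, these limits come arbitrarily close to $\nu$. A diagonal choice of $\Phi$ and $\tau$, followed by Step 2, completes the proof. ∎

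### B.3 Proof of Cor. 3.2: global minimizers

By (1), $g_t$ has linear growth. Lemma A.2 solves $\delta_tz_t=-g_t$ on a neighborhood of each time. The operator $\delta_t$ contains no time derivative, so a finite partition of unity in time gives a control $v^0$ with $g_t+\delta_tv^0_t=0$ on $[0,1]$.

Apply Thm. 3.1 to $v^0$ and $F^0=0$. The resulting pair satisfies $g_t+\delta_tv_t=\dot F_t$ everywhere. Hence $W^v=F_1-F_0=A$, and all three claims follow from (3). ∎

## C Proofs for the stabilized losses

### C.1 Proof of Prop. 4.1: stability bounds

**(i)** The drift of (2) is $b+u$, with $u=v+(\frac{\sigma^2}2+\eta)\nabla r$. Let $\tilde m=qe^r$. The Fokker–Planck equation for $q$ gives

$$\frac{(\partial_t-\mathsf L^*)\tilde m}{\tilde m}=\partial_tr+\langle b+u,\nabla r\rangle+\nabla\cdot u-\tfrac{\sigma^2}2\big(\Delta r+|\nabla r|^2\big)+\langle u-\sigma^2\nabla r,\nabla\log q\rangle .$$

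Here $u-\sigma^2\nabla r=w$ and $\nabla\log q=s-\mathfrak e$. Substituting the expressions for $b$ and $u$, the right-hand side becomes

$$h=g+\delta v-\langle w,\mathfrak e\rangle=\mathcal R^{v,F}+\dot F-\langle w,\mathfrak e\rangle. \tag{8}$$

We may assume that the claimed bound is finite. The $q_t$ are uniformly sub-Gaussian, so $Z_t$ is bounded, and Lemma A.3 applies with $m_t=\pi_t$. The claim follows from

$$\mathbb E_\pi|h-\mathbb E_\pi h|\le\|\mathcal R^{v,F}\|_{L^2(\pi)}+2\,\mathbb E_\pi|\langle w,\mathfrak e\rangle|$$

and the Cauchy–Schwarz inequality in time.

**(ii)** Let $\tilde m=\tilde pe^r$, whose integral is bounded uniformly in $t$ by (1). Since $S=\nabla\log\tilde m$, the terms containing $\sigma$ cancel, and

$$\frac{(\partial_t-\mathsf L^*)\tilde m}{\tilde m}=\partial_t\log\tilde p+\partial_tr+\delta(\kappa x+\eta S+v)=\mathfrak d+g+\delta v .$$

Apply Lemma A.3 as in (i).

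**(iii)** Fix a time at which $\mathcal R^{v,F}\in L^2(\pi)$, and take all norms in $L^2(\pi)$. Write $v=\nabla\phi$ with $\mathbb E_\pi\phi=0$, and let $L_\pi=\Delta+\langle\nabla\log\pi,\nabla\cdot\rangle$. Since $S=\nabla\log\pi+\mathfrak e$,

$$L_\pi\phi=\mathcal R^{v,F}+\dot F-g-\langle\mathfrak e,v\rangle .$$

Multiply by $\phi$ and integrate by parts. A cutoff justifies this, because $\phi$ has quadratic growth and $\pi$ has all moments. The Poincaré inequality gives

$$\|v\|^2\le\sqrt{C_P}\,\|v\|\,\big(\|\mathcal R^{v,F}\|+\|g\|+\vartheta\|v\|\big).$$

Hence $\|v\|\le2\sqrt{C_P}(\|\mathcal R^{v,F}\|+\|g\|)$. Insert this into (i) and use $2\vartheta\sqrt{C_P}\le1$. ∎

### C.2 Proof of Thm. 4.2: the regularized solution

We have $\pi_t=\bar\pi_t\otimes\mathcal N(0,\mathrm I_2)$ with $\bar\pi_t\propto\bar p_te^{r_t}$. In particular, $\nabla\cdot(\pi_t\mathfrak e)=0$ and $C^{-1}\le\bar\pi_t/\bar p_t\le C$. The function $g_t$ depends only on $\xi$:

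$$g_t=\dot\lambda_tr+\eta_t\lambda_t\big(2\alpha_tM\tanh(\alpha_tM\xi)-\xi\big)r'+\eta_t\lambda_t^2(r')^2+\eta_t\lambda_tr'' .$$

It vanishes for $t\le1/2$. For $t\ge1/2$,

$$|g_t|\le C+CM\mathbf 1_{[-1,1]},\qquad|g_t'|\le CM^2\mathbf 1_{[-1,1]},\qquad\bar\pi_t([-1,1])\le Ce^{-\alpha_{1/2}^2M^2/4}.$$

Therefore, for $t\ge1/2$,

$$\|g_t\|_{L^2(\bar\pi_t)}\le C,\qquad\|g_t'\|_{L^2(\bar\pi_t)}+\|r'\|_{L^2(\bar\pi_t)}\le Ce^{-c_1M^2}. \tag{9}$$

Problem (4) decouples in time, so we omit $t$ where possible.

**Step 1: a screened Poisson equation.** Let $\bar g=g-\mathbb E_{\bar\pi}g$. Let $T_u$ be the Markov semigroup generated by $\partial_\xi^2+(\log\bar\pi)'\partial_\xi$, which is reversible for $\bar\pi$. Define

$$K_u(y)=\exp\Big(-2\int_0^ua_{u'}\,du'-\tfrac12a_u|y|^2\Big),\qquad\dot a_u=2(\vartheta^2-a_u-a_u^2),\quad a_0=0 .$$

Then $K_0=1$ and $\partial_uK=\Delta K-\langle y,\nabla K\rangle-\vartheta^2|y|^2K$. We have $0\le a_u\le\vartheta^2\le1$, so $\dot a\ge2\vartheta^2-4a$. This gives $a_u\ge\frac{\vartheta^2}2(1-e^{-4u})$, and hence

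$$0<K_u\le2e^{-\vartheta^2u}. \tag{10}$$

Set

$$\phi(\xi,y)=\int_0^\infty e^{-\ell u}\,T_u\bar g(\xi)\,K_u(y)\,du,\qquad v=\nabla\phi-\phi\,\mathfrak e,\qquad\dot F=\mathbb E_{\bar\pi}g .$$

The function $\phi$ is bounded and has $\pi$-mean zero. It solves

$$\big(\ell+|\mathfrak e|^2-L_\pi\big)\phi=\bar g$$

in distributions, so it is smooth in $x$.

Because $(\log\bar\pi)''$ is bounded, the standard semigroup gradient estimates give $\|(T_uf)'\|_\infty\le C_M\|f'\|_\infty$ for $u\le1$, and $\|(T_1f)'\|_\infty\le C_M\|f\|_\infty$. Thus $(T_u\bar g)'$ is bounded uniformly in $u$ and $t$. By (10), $\partial_\xi\phi$ is bounded and $v$ has linear growth. Girsanov's theorem then shows that (2) has a unique weak solution.

**Step 2: optimality.** Using $S=\nabla\log\pi+\mathfrak e$ and $\nabla\cdot(\pi\mathfrak e)=0$, we find

$$\delta v=L_\pi\phi-|\mathfrak e|^2\phi,\qquad\text{and hence}\qquad\mathcal R^{v,F}=\ell\phi .$$

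Let $(v+z,\dot F+f)$ be a competitor with finite objective. At almost every time, $z$ and $\delta z$ lie in $L^2(\pi)$. Integration by parts with a cutoff, together with $\mathbb E_\pi\phi=0$, gives

$$\mathbb E_\pi[\phi\,(\delta z-f)]=-\mathbb E_\pi\langle v,z\rangle. \tag{11}$$

If $\ell>0$, the cross terms in (4) cancel by (11). The objective increases by the time integral of $\|\delta z-f\|^2+\ell\|z\|^2$. If $\ell=0$, the constraint is $\delta z=f$. Then (11) gives $\mathbb E_\pi\langle v,z\rangle=0$, and the energy increases by the time integral of $\|z\|^2$. In both cases $(v,\dot F)$ is the unique minimizer.

By (9) and (10), $\|\phi\|_{L^2(\pi)}\le C\vartheta^{-2}$, which gives the bound on the loss. Since $\sigma^2=2\eta$, the zero control has $w=0$. Equation (8) and Lemma A.3, applied to that control, give $\frac d{dt}\log Z_t=\mathbb E_{\pi_t}g_t=\dot F_t$. This proves part 1.

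**Step 3: the mode weights.** By (10), the first component of $v$ satisfies

$$|\partial_\xi\phi(\xi,y)|\le V(\xi):=2\int_0^\infty e^{-\vartheta^2u}\,|(T_u\bar g)'(\xi)|\,du .$$

The Dirichlet form is non-increasing along $T_u$, by the spectral theorem. Minkowski's inequality and (9) give

$$\|V\|_{L^2(\bar\pi)}\le2\vartheta^{-2}\|g'\|_{L^2(\bar\pi)}\le C\vartheta^{-2}e^{-c_1M^2}.$$

Let $\tilde X$ solve (2) with the bounded term $2\eta_t\lambda_tr'+\partial_\xi\phi_t$ removed from the first component of the drift. This term vanishes for $t\le1/2$. The first coordinate of $\tilde X$ is autonomous and solves the one-dimensional base equation started from $\bar p_0$. Its marginals are therefore $\bar p_t$. By Girsanov's theorem and $\bar p_t\le C\bar\pi_t$,

$$\mathrm{KL}\big(\mathrm{Law}(\tilde X)\,\|\,\mathrm{Law}(X^v)\big)\le\int_{1/2}^1\frac{\mathbb E_{\bar p_t}\big(2\eta_t|\lambda_tr'|+V_t\big)^2}{4\eta_t}\,dt\le C\vartheta^{-4}e^{-2c_1M^2}.$$

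Pinsker's inequality proves part 2.

**Step 4: the gradient solution.** Define

$$v^\star_t(\xi,y)=\Big(-\frac1{\bar\pi_t(\xi)}\int_{-\infty}^\xi\bar g_t\,\bar\pi_t,\ 0\Big).$$

This field is a smooth gradient. It is bounded, by the Gaussian Mills ratio bound, because $\bar g_t$ is bounded and centered. It satisfies $\langle v^\star,\mathfrak e\rangle=0$ and $\delta v^\star=-\bar g$. It thus has zero loss, and Prop. 4.1(i) shows that it generates $\pi_1$.

Suppose that $v^\star+\nabla\psi$ is another gradient control with zero loss, normalized so that $\mathbb E_\pi\psi=0$. Then $L_\pi\psi+\langle\mathfrak e,\nabla\psi\rangle$ is constant in $x$. Multiply by $\psi$ and integrate against $\pi$. The term containing $\mathfrak e$ vanishes because $\nabla\cdot(\pi\mathfrak e)=0$, which leaves $\mathbb E_\pi|\nabla\psi|^2=0$. This proves part 3. ∎
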